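# A SHORT PROOF OF MASSAM'S OPTIMALITY CONDITION FOR CONE-CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Massam's characterization of optimality, without constraint qualification, for the problem of maximizing $f(x)$ subject to $g(x)\in B$. Here $B$ is a closed convex cone in $R^m$, $f$ is concave, $g$ is $B$-concave, and both have directional derivatives at the point under test. The generalized cone of constancy is formed from the smallest face of $B$ containing the feasible values of $g$. An explicit formula for this face reduces the harder implication to one chain of inequalities, and no separation theorem is used. If only exposed faces are admitted, as in the original definition, the characterization holds when the smallest face is exposed or equal to $B$. Otherwise it declares every feasible point optimal.

*Subject classification (Amer. Math. Soc.)*: 90 C 25.

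## 1. Introduction

We are concerned with the program

$$\text{(P)}\qquad \text{Maximize } f(x)\ \text{ subject to }\ g(x)\in B,$$

in which $X$ is a real vector space, $B$ is a closed convex cone in $R^m$, $f:X\to R$ is concave and $g:X\to R^m$ is $B$-concave. Directional derivatives of $f$ and $g$ are assumed to exist at the feasible point under test.

For $B=R^m_+$, Ben-Tal et al. (1976) characterized optimality without a constraint qualification. The main theorem of Massam (1979), her Theorem 4.2, extends their primal characterization to cones containing no line. It is stated in terms of the intersection $B^=$ of the faces of $B$ that contain all feasible values of $g$. Her Section 3 admits only exposed faces in this intersection, while her Section 4 speaks of all faces. The theorem is true under the second reading and can fail under the first. Borwein and Wolkowicz (1981a) corrected and strengthened it by means of the minimal face, and went on to multiplier theorems in (1981b). The correction is therefore not new. Our contribution is a proof, which also settles exactly when the first reading is valid.

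Massam first proves a characterization involving all intersections of exposed faces, and then descends to $B^=$ by a supporting hyperplane argument. Facial reduction, in later work, reaches the minimal face through a chain of supporting hyperplanes; see Pataki (2013) and, for general convex programs, Scott (2025). Here the face is simply written down: it consists of the vectors of $B$ having a positive multiple dominated by some value of $g$. One such domination, combined with concavity, gives both conditions defining the cone of constancy. No hyperplanes, multipliers or induction on faces enter the proof of the main theorem.

Two of the ideas are borrowed. The description of faces through the order induced by a cone is classical; see Barker (1973) and, for a recent treatment, Scott (2026). Moving a better point slightly towards a relatively interior one is a device from Massam's proof. We have not had access to the full text of Borwein and Wolkowicz (1981a), so we cannot offer a step-by-step comparison with the proof given there.

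Section 2 contains the formula for the minimal face. Section 3 shows that directions of constancy are feasible. Section 4 proves the main theorem and then deals with exposed faces. Section 5 treats the nonnegative orthant.

## 2. Preliminary results

Write $y\succeq y'$, or $y'\preceq y$, when $y-y'\in B$. The $B$-concavity of $g$ means that

$$g((1-t)x+tu)\succeq(1-t)g(x)+tg(u)\qquad(x,u\in X,\ 0\le t\le1).$$

Let $A=\{x:g(x)\in B\}$ be the feasible set. Fix $\bar x\in A$ and put $\bar y=g(\bar x)$. Whenever a direction $d\in X$ is under discussion, we write

$$q(\alpha)=\frac{g(\bar x+\alpha d)-\bar y}{\alpha},\qquad v=\nabla g(\bar x)(d)=\lim_{\alpha\to0+}q(\alpha),$$

and we define $\nabla f(\bar x)(d)$ in the same way. These limits are assumed to exist for every $d$, as they do for Fréchet- or compact-differentiable functions. Note that $\nabla g(\bar x)(\alpha d)=\alpha v$ for $\alpha>0$.

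Concavity gives $q(s)\succeq q(\alpha)$ for $0<s\le\alpha$. Since $B$ is closed, we may let $s\to0$. Arguing likewise for $f$, we obtain the usual gradient inequalities

$$\bar y+\alpha v\succeq g(\bar x+\alpha d)\quad(\alpha>0),\qquad \nabla f(\bar x)(d)\ge f(\bar x+d)-f(\bar x).\tag{1}$$

The tangent cone to the convex set $B$ at $\bar y$ is

$$T=T(B,\bar y)=\operatorname{cl}\{\lambda(b-\bar y):\lambda>0,\ b\in B\}.$$

DEFINITION 2.1. A *face* of $B$ is a nonempty convex cone $E\subset B$ such that $0\preceq y\preceq y'\in E$ implies $y\in E$. It is *exposed* if $E=B\cap\ker\ell\ne B$ for some linear functional $\ell$ that is nonnegative on $B$.

For nonempty faces of a convex cone, this agrees with the usual definition by line segments. Every face $E$ satisfies

$$B\cap\operatorname{span}E=E,\qquad \operatorname{ri}E\neq\emptyset,\qquad E+\lambda\operatorname{ri}E\subset\operatorname{ri}E\quad(\lambda>0).\tag{2}$$

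The first relation holds because $\operatorname{span}E=E-E$, and $y=y'-y''\in B$ with $y',y''\in E$ gives $0\preceq y\preceq y'$. The other two are elementary properties of any convex cone in $R^m$ (Rockafellar (1970), Section 6).

LEMMA 2.1. *The smallest face of $B$ containing $g(A)$ is*

$$F=\{y\in B:\ g(u)\succeq\varepsilon y\text{ for some }u\in X\text{ and }\varepsilon>0\}.$$

PROOF. It is immediate that $F$ contains $g(A)$, that it is a cone, and that $0\preceq y\preceq y'\in F$ implies $y\in F$. If $y,y'\in B$ satisfy $g(u)\succeq\varepsilon y$ and $g(u')\succeq\varepsilon'y'$, then

$$g\big(\tfrac12(u+u')\big)\succeq\tfrac12\min(\varepsilon,\varepsilon')\,(y+y').$$

So $F$ is closed under addition and is a face. Finally, $0\preceq\varepsilon y\preceq g(u)$ forces $u\in A$, so every face containing $g(A)$ contains $y$. ∎

## 3. The generalized cone of constancy

It is convenient to allow an arbitrary face in Massam's definition.

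DEFINITION 3.1. For a face $E$ containing $\bar y$, let $C_E$ be the set of $d\in X$ such that, for all sufficiently small $\alpha>0$,

$$\bar y+\alpha v\in\operatorname{ri}E\qquad\text{and}\qquad \bar y+\alpha v-g(\bar x+\alpha d)\in E.$$

Her *generalized cone of constancy* $C(g,B,\bar x)$ is $C_E$ with $E=B^=$. When all faces are admitted, $B^==F$ by Lemma 2.1.

LEMMA 3.1. *If $d\in C_E$, then $g(\bar x+\alpha d)\in\operatorname{ri}E$ for all sufficiently small $\alpha>0$.*

PROOF. Fix $\beta>0$ with $\bar y+\beta v\in\operatorname{ri}E$. For small $\alpha$, the definition gives $g(\bar x+\alpha d)\in E-E$. Thus $\bar y+\beta q(\alpha)$ tends to $\bar y+\beta v$ within $\operatorname{span}E$, and eventually lies in $\operatorname{ri}E$. For such $\alpha\le\beta$, by (2),

$$g(\bar x+\alpha d)=\Big(1-\frac\alpha\beta\Big)\bar y+\frac\alpha\beta\big(\bar y+\beta q(\alpha)\big)\in\operatorname{ri}E.\qquad∎$$

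Interior tangent directions are covered by taking $E=B$.

LEMMA 3.2. *If $v\in\operatorname{int}T$, then $d\in C_B$.*

PROOF. As $T\subset\operatorname{span}B$, the cone $B$ has interior points, and it has arbitrarily small ones. Hence the open set $v-\operatorname{int}B$ meets $T$. By the formula for $T$, we have $v-b'=\lambda(b-\bar y)$ for some $b'\in\operatorname{int}B$, $b\in B$ and $\lambda>0$. For $0<\alpha\le1/\lambda$,

$$\bar y+\alpha v=(1-\alpha\lambda)\bar y+\alpha\lambda b+\alpha b'\in\operatorname{int}B.$$

The other condition in Definition 3.1 is (1). ∎

## 4. Characterization of optimality

For a face $E$ containing $g(A)$, consider the following system in the unknown $d$:

$$(S_E)\qquad \nabla f(\bar x)(d)>0,\quad \nabla g(\bar x)(d)\in T,\quad\text{and }d\in C_E\text{ if }\nabla g(\bar x)(d)\in\partial T.$$

Massam's system (S) is $(S_E)$ with $E=B^=$. Her main theorem, with all faces admitted, is the equivalence of (a) and (c) below.

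THEOREM 4.1. *Let $B\subset R^m$ be a closed convex cone. Let $f$ be concave and $g$ be $B$-concave, both with directional derivatives at the feasible point $\bar x$. Let $F$ be the smallest face of $B$ containing $g(A)$. The following are equivalent:*

(a) *$\bar x$ is not optimal for* (P);

(b) *$\nabla f(\bar x)(d)>0$ for some $d\in C_F$;*

(c) *the system $(S_F)$ is consistent.*

PROOF. (a) ⇒ (b). Take $x\in A$ with $f(x)>f(\bar x)$. Lemma 2.1, applied to a point of $\operatorname{ri}F$, gives $u\in X$ and, after rescaling, $e\in\operatorname{ri}F$ with $g(u)\succeq e$. Choose $t\in(0,1)$ so small that $(1-t)f(x)+tf(u)>f(\bar x)$, and put

$$d=(1-t)x+tu-\bar x.$$

Concavity of $f$ and (1) give $\nabla f(\bar x)(d)>0$. For $0<\alpha\le1$,

$$\bar y+\alpha v\ \succeq\ g(\bar x+\alpha d)\ \succeq\ (1-\alpha)\bar y+\alpha(1-t)g(x)+\alpha t\,g(u)\ \succeq\ \alpha te.\tag{3}$$

In particular $\bar x+\alpha d$ is feasible, so $g(\bar x+\alpha d)\in F$. Therefore $q(\alpha)$ and its limit $v$ lie in $\operatorname{span}F$, and so does every term of (3). Since $B\cap\operatorname{span}F=F$, the chain (3) says that

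$$\bar y+\alpha v-g(\bar x+\alpha d)\in F,\qquad \bar y+\alpha v\in\alpha te+F\subset\operatorname{ri}F.$$

That is, $d\in C_F$.

(b) ⇒ (c). If $d\in C_F$, then $\bar y+\alpha v\in B$ for some $\alpha>0$, so $v\in T$.

(c) ⇒ (a). A solution $d$ of $(S_F)$ lies in $C_F$ or, by Lemma 3.2, in $C_B$. By Lemma 3.1, $\bar x+\alpha d$ is feasible for small $\alpha>0$. Since $\nabla f(\bar x)(d)>0$, we also have $f(\bar x+\alpha d)>f(\bar x)$ for small $\alpha>0$. ∎

This completes the proof of the main theorem. We next show that no other face can take the place of $F$.

THEOREM 4.2. *Under the assumptions of Theorem 4.1, let $E\ne F$ be a face containing $g(A)$. Then $(S_E)$ is inconsistent, whether or not $\bar x$ is optimal.*

PROOF. Suppose that $d$ solves $(S_E)$. By Lemma 3.2, $d\in C_G$ with $G=E$ or $G=B$. By Lemma 3.1, some point $p=g(\bar x+\alpha d)$ lies in $\operatorname{ri}G$. It is a feasible value of $g$, so $p\in F$. For any $y\in G$ and small $\varepsilon>0$ we have $p-\varepsilon y\in G$. Hence $0\preceq\varepsilon y\preceq p$, and $y\in F$. Thus $G\subset F\subset E\subset G$, contrary to $E\neq F$. ∎

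COROLLARY 4.1. *Under the assumptions of Theorem 4.1, let $B^=$ be the intersection of the exposed faces containing $g(A)$, with $B^==B$ if there are none.*

(i) *If $F$ is exposed or $F=B$, then $\bar x$ is optimal if and only if $(S_{B^=})$ is inconsistent.*

(ii) *Otherwise $(S_{B^=})$ is inconsistent, whether or not $\bar x$ is optimal.*

(iii) *For a given $B$, the equivalence in* (i) *holds for all such $X$, $f$, $g$, $\bar x$ if and only if every face other than $B$ is exposed.*

PROOF. The set $B^=$ is a face containing $g(A)$. Under the hypothesis of (i) it equals $F$, and Theorem 4.1 applies.

Conversely, suppose that $B^==F\ne B$, so that $F$ is an intersection of exposed faces $B\cap\ker\ell_k$. Choose finitely many of the $\ell_k$ that span the same space as all of them. Their sum exposes $F$. So in case (ii) we have $B^=\ne F$, and Theorem 4.2 applies.

The sufficiency in (iii) follows from (i). For the necessity, let $G\neq B$ be a face that is not exposed. Take $X=(\operatorname{span}G)\times R$, $g(y,s)=y$ and $f(y,s)=s$. By (2), $g(A)=G$, so $F=G$. The point $\bar x=0$ is not optimal, yet its system is inconsistent by (ii). ∎

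Case (ii) already occurs for a problem in one variable.

EXAMPLE 4.1. The set

$$B=\{y\in R^3:\ y_1\ge0,\ y_3\ge0,\ y_2\le\sqrt{y_1y_3}\}$$

is a closed convex cone with interior points, and it contains no line. Take $X=R$, $f(x)=-(x-2)^2$, $g(x)=(0,0,x)$ and $\bar x=1$. Then $A=[0,\infty)$, and $\bar x$ is not optimal. Lemma 2.1 gives $F=\{(0,0,s):s\ge0\}$.

Let $\ell(y)=a_1y_1+a_2y_2+a_3y_3$ be nonnegative on $B$ and zero on $F$, so that $a_3=0$. The cone $B$ contains $(s^2,s,1)$ for every real $s$. Hence $a_1s^2+a_2s\ge0$ for all $s$, and $a_2=0$. The only exposed face containing $F$ is therefore

$$E=\{y:\ y_1=0,\ y_2\le0,\ y_3\ge0\}.$$

For every $d$, the vector $v=(0,0,d)$ lies outside $\operatorname{int}T$, because $T\subset\{y:y_1\ge0\}$. Also $\bar y+\alpha v\notin\operatorname{ri}E$, because its second coordinate is zero. So $(S_E)$ is inconsistent. By contrast, $C_F=R$, and $d=1$ solves $(S_F)$.

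In this example no feasible value of $g$ lies in $\operatorname{ri}E$. Thus it is Lemma 4.3 of Massam (1979) that fails when only exposed faces are admitted.

## 5. Reduction to the classical results

Let $B=R^m_+$, and put

$$J(\bar x)=\{j:g_j(\bar x)=0\},\qquad J^==\{j:g_j(x)=0\text{ for all }x\in A\}.$$

Every face other than $B$ is exposed, so the two readings agree, and

$$F=\{y\in R^m_+:\ y_j=0\text{ for }j\in J^=\}.$$

We read Definition 3.1 one coordinate at a time. For $j\in J^=$, its two conditions say that $g_j(\bar x+\alpha d)=0$ for small $\alpha>0$. For $j\notin J^=$, the second condition holds by (1). The first then requires $v_j>0$ if $j\in J(\bar x)$, and holds automatically otherwise. The equivalence of (a) and (b) in Theorem 4.1 becomes the primal characterization of Ben-Tal et al. (1976).

THEOREM 5.1. *Let $f,g_1,\dots,g_m$ be concave real functions on $X$, and let $\bar x$ satisfy the constraints $g_j(x)\ge0$. Then $\bar x$ is optimal if and only if no direction $d$ satisfies*

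$$\nabla f(\bar x)(d)>0,\qquad \nabla g_j(\bar x)(d)>0\quad(j\in J(\bar x)\setminus J^=),$$

$$g_j(\bar x+\alpha d)=0\ \text{ for all sufficiently small }\alpha>0\quad(j\in J^=).$$

No differentiability hypothesis is needed here, since real concave functions on $X$ always have one-sided directional derivatives.

REMARKS. 1. The proof of Theorem 4.1 uses neither a topology on $X$ nor linearity of the derivatives. The cone $B$ may contain lines and may have empty interior.

2. If $X$ is locally convex and $\nabla f(\bar x)$ is a continuous linear functional, the negation of (b) reads $\nabla f(\bar x)\in-C_F^+$, where $C_F^+$ is the set of continuous linear functionals nonnegative on $C_F$. This is the polar condition of Massam's Theorem 4.3, with $B^==F$.

## References

G. P. Barker (1973), 'The lattice of faces of a finite dimensional cone', *Linear Algebra Appl.* **7**, 71–82.

A. Ben-Tal, A. Ben-Israel and S. Zlobec (1976), 'Characterization of optimality in convex programming without a constraint qualification', *J. Optimization Theory Appl.* **20**, 417–437.

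J. M. Borwein and H. Wolkowicz (1981a), 'Facial reduction for a cone-convex programming problem', *J. Austral. Math. Soc. (Series A)* **30**, 369–380.

J. M. Borwein and H. Wolkowicz (1981b), 'Characterization of optimality for the abstract convex program with finite dimensional range', *J. Austral. Math. Soc. (Series A)* **30**, 390–411.

H. M. Massam (1979), 'Optimality conditions for a cone-convex programming problem', *J. Austral. Math. Soc. (Series A)* **27**, 141–162.

G. Pataki (2013), 'Strong duality in conic linear programming: facial reduction and extended duals', arXiv:1301.7717.

R. T. Rockafellar (1970), *Convex analysis* (Princeton University Press, Princeton, New Jersey).

M. S. Scott (2025), 'Bilateral facial reduction: qualification-free subdifferential calculus and exact duality', arXiv:2510.12244.

M. S. Scott (2026), 'Convexity from order: a theory of faces and generalized separation', arXiv:2609.05775.
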